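\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title[Zeros of a linear neural field]{A short proof of the zero level-set theorem for a linear neural field with a localized funnel stimulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the theorem of Tamekue, Prandi and Chitour on the stationary response of an Amari-type neural field to horizontal stripes localized in a half-plane. For a linear response function, a difference-of-Gaussians kernel and a coupling below the contraction threshold, the zero level-set of the stationary state is a union of two discrete, countable families of lines, one horizontal and one vertical. The original proof expands a resolvent kernel in a series of residues, which is computed for one choice of the parameters. We give a short, self-contained proof for all values of the parameters in this regime. We also prove that the vertical family is infinite whenever the critical wavenumber of the kernel is real, as the original setting presupposes, and that it can be empty otherwise. The main step is that convolution with a wide Gaussian turns the stationary equation into an equation with a positive kernel.

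\smallskip
\noindent\textbf{MSC codes.} 92C20, 45A05, 45E10, 45M15.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Neural field equations relate what an observer sees to patterns of activity in the primary visual cortex (V1). They were used in \cite{EC,BCGTW} to explain geometric hallucinations, which arise without any sensory input. Illusions caused by a stimulus, such as those described by MacKay \cite{MacKay}, lead to an equation with a forcing term. Nicks \emph{et al.} \cite{Nicks} analyzed such a model near a Turing instability. Tamekue, Prandi and Chitour \cite{TPC1,TPC2,TPC3} worked at weaker coupling, where each input determines a unique stationary state, and read the illusory contours off the zero level-set of that state.

\subsection{The experiments of Billock and Tsou}

In \cite{BT}, observers who look at a small funnel pattern (a fan) on a flickering background report a tunnel pattern (concentric rings) around it. In cortical coordinates, funnels are horizontal stripes and tunnels are vertical stripes. A model of this experiment should therefore respond to horizontal stripes in the left part of V1 with vertical stripes, and nothing else, in the right part.

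\subsection{The model, earlier proofs, and our strategy}

We consider the Amari-type equation \cite{Amari}
\begin{equation}\label{eq:NF}\tag{NF}
\partial_t a=-a+\mu\,\omega*f(a)+I\qquad\text{on }\R^2,
\end{equation}
where $\omega$ is a difference of Gaussians, $f$ is the response function, $\mu>0$ is the coupling and $I$ is the input. The key theorem of \cite{TPC3}, Theorem~4.1 of that paper, treats a linear $f$, a coupling below the contraction threshold, and horizontal stripes localized in a left half-plane. It states that the zeros of the stationary state in $\{x_1>0\}$ form a discrete and countable grid of horizontal and vertical lines. Its authors deduce that the illusion is a nonlinear phenomenon. Our purpose is to prove this theorem more simply.

The proof in \cite{TPC3} has two stages. The first writes the stationary state as $u(x_1)\cos(2\pi\lambda x_2)$, using Fourier series and tempered distributions; this product form appears already in \cite[Proposition~5]{TPC1}. The second finds the zeros of $u$. After fixing numerical values of the parameters, one locates all the complex poles of the resolvent, sums their residues along a sequence of contours \cite[Theorem~A.2]{TPC3}, and compares the leading term with the remainder. For the contour estimate and for the last comparison, the reader is referred to the analogous arguments of \cite{TPC2}. Bolelli and Prandi \cite{BP} later developed the residue method for time-periodic one-dimensional inputs, when the ratio of the two variances is rational. We know of no other proof of the theorem.

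Our argument needs no formula for $u$ and no information on the complex poles. The product form follows from uniqueness, and the discreteness of the zeros from analyticity. To obtain infinitely many zeros, we convolve the equation for $u$ with a wide Gaussian. The new equation has a kernel which is positive, provided that the critical wavenumber of $\omega$ is real. If $u$ had eventually one sign, this equation would prevent the tail of the kernel from decaying faster than exponentially. But that tail is Gaussian.

Two classical ideas lie behind this argument, although we use neither as a quoted result. The first is the principle that solutions of a linear autonomous equation oscillate when its characteristic function has no real zero; see \cite{GL} for delay equations, where the usual tools are the Laplace transform and bounds on the ratio of a positive function to its translate. The second is the theorem of Poincar\'e and P\'olya \cite{Poincare,Polya} (see also \cite{MS}) that a polynomial which is positive on $[0,\infty)$ has a nonzero multiple with nonnegative coefficients, and that a high power of $1+x$ serves as the multiplier. Lemma~\ref{lem:positive} is an analogue in which a Gaussian replaces the binomial coefficients.

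The paper is organized as follows. Section~\ref{s:assumptions} lists the assumptions. Section~\ref{s:prelim} reduces the problem to one dimension and shows that the zeros are discrete. Section~\ref{s:main} states the theorem and completes its proof, and Section~\ref{s:discussion} discusses the scope of the method. Appendix~\ref{s:appendix}, which the proof does not use, contains an example without vertical lines.

\subsection{General notations}

We write $\|\cdot\|_p$ for the $L^p$ norm, $*$ for convolution, and $\widehat g(\xi)=\int g(x)e^{-2\pi i\langle x,\xi\rangle}dx$. The zero level-set of $g$ is $\cZ_g$. For $v>0$ and $x\in\R$, let $G_v(x)=(2\pi v)^{-1/2}e^{-x^2/(2v)}$. We use three standard facts:
\begin{equation}\label{eq:gauss}
G_v*G_w=G_{v+w},\qquad
\widehat{G_v}(\xi)=e^{-2\pi^2v\xi^2},\qquad
\int_x^\infty G_v\le e^{-x^2/(2v)}\quad(x\ge0).
\end{equation}

\section{Assumptions on the parameters and on the visual stimulus}\label{s:assumptions}

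\subsection{Parameters of the Amari-type equation}

Let $\kappa>0$ and $0<\sigma_1<\sigma_2$. The coupling kernel is
\begin{equation}\label{eq:omega}
\omega(x_1,x_2)=G_{\sigma_1^2}(x_1)G_{\sigma_1^2}(x_2)-\kappa\,G_{\sigma_2^2}(x_1)G_{\sigma_2^2}(x_2),
\end{equation}
so that $\widehat\omega(\xi)=e^{-2\pi^2\sigma_1^2|\xi|^2}-\kappa e^{-2\pi^2\sigma_2^2|\xi|^2}$. Throughout the paper, the response function and the coupling satisfy
\begin{equation}\label{eq:mu}
f(s)=\alpha s\quad\text{with }\alpha>0,\qquad 0<\mu<\mu_0:=\frac1{\alpha\|\omega\|_1}.
\end{equation}

In \cite[Eq.~(2.2)]{TPC3}, $\widehat\omega$ attains its maximum at the critical wavenumber $q_c$, given by $q_c^2=\log(\kappa\sigma_2^2/\sigma_1^2)/(2\pi^2(\sigma_2^2-\sigma_1^2))$. That setting thus presupposes that $q_c$ is real, that is,
\begin{equation}\label{eq:qc}
\kappa\sigma_2^2\ge\sigma_1^2.
\end{equation}
This holds whenever $\kappa\ge1$, hence in all the computations and simulations of \cite{TPC3}. We assume \eqref{eq:qc} only where we say so. The further condition $\sigma_1\sqrt\kappa<\sigma_2$ of \cite{TPC3} is not needed.

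\subsection{The visual stimulus}

Under the retino-cortical map $re^{i\theta}\mapsto(\log r,\theta)$, a funnel pattern localized in the fovea is represented by
\begin{equation}\label{eq:input}
I_L(x_1,x_2)=h(x_1)\cos(2\pi\lambda x_2),
\end{equation}
where $\lambda>0$, $\theta_L\in\R$, and $h$ is the indicator function of $(-\infty,\theta_L]$.

\section{Preliminary results on the stationary state}\label{s:prelim}

\begin{definition}[Stationary state]
The stationary state of \eqref{eq:NF} with input $I_L$ is the bounded measurable function $a_L$ which satisfies, at every point of $\R^2$,
\begin{equation}\label{eq:SS}\tag{SS}
a_L=I_L+\mu\alpha\,\omega*a_L.
\end{equation}
\end{definition}

It exists and is unique by the contraction principle, because $\mu\alpha\|\omega\|_1<1$. To describe it, we introduce the one-dimensional kernel
\begin{equation}\label{eq:psi}
\psi(x):=\mu\alpha\int_\R\omega(x,y)\cos(2\pi\lambda y)\,dy=c_1G_{\sigma_1^2}(x)-c_2G_{\sigma_2^2}(x),
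\end{equation}
where $c_1=\mu\alpha e^{-2\pi^2\lambda^2\sigma_1^2}$ and $c_2=\mu\alpha\kappa e^{-2\pi^2\lambda^2\sigma_2^2}$.

\begin{proposition}\label{pro:profile}
One has $a_L(x_1,x_2)=u(x_1)\cos(2\pi\lambda x_2)$, where $u$ is the unique bounded solution of
\begin{equation}\label{eq:u}
u=h+\psi*u.
\end{equation}
The function $u$ is continuous away from $\theta_L$ and has finitely many zeros in each bounded interval.
\end{proposition}

\begin{proof}
Since $\|\psi\|_1\le\mu\alpha\|\omega\|_1<1$, equation \eqref{eq:u} has a unique bounded solution. As $\omega$ is even in $x_2$, convolution with $\mu\alpha\omega$ maps $u(x_1)\cos(2\pi\lambda x_2)$ to $(\psi*u)(x_1)\cos(2\pi\lambda x_2)$. Hence $u(x_1)\cos(2\pi\lambda x_2)$ solves \eqref{eq:SS} and equals $a_L$.

The function $b:=\psi*u$ extends to an entire function, because $u$ is bounded and $|G_v(x+i\eta)|=e^{\eta^2/(2v)}G_v(x)$. It is not constant: otherwise $\psi*h=b-\psi*b$ would be constant, whereas its derivative is $-\psi(\cdot-\theta_L)\not\equiv0$. So $b$ takes the values $0$ and $-1$ finitely often in each bounded interval. Since $u=h+b$, the claim follows.
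\end{proof}

\section{On Billock and Tsou's experiments with a linear response function}\label{s:main}

The following statement contains \cite[Theorem~4.1]{TPC3}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:omega} and \eqref{eq:mu}, and let $a_L$ be the stationary state associated with the input \eqref{eq:input}. Then
\begin{equation}\label{eq:grid}
\cZ_{a_L}\cap[(0,+\infty)\times\R]=[\cX_1\times\R]\cup[(0,+\infty)\times\cX_2],
\end{equation}
where $\cX_2=\{(2n+1)/(4\lambda):n\in\Z\}$ and $\cX_1\subset(0,+\infty)$ has the following properties.
\begin{enumerate}
\item[(i)] Each bounded interval contains finitely many points of $\cX_1$. In particular, $\cX_1$ is discrete and at most countable.
\item[(ii)] If \eqref{eq:qc} holds, then $\cX_1$ is infinite. More precisely, $u=a_L(\cdot,0)$ takes both positive and negative values on every half-line $[R,+\infty)$.
\end{enumerate}
\end{theorem}

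\begin{remark}
If ``countable'' in \cite[Theorem~4.1]{TPC3} means ``at most countable'', that theorem is \eqref{eq:grid} together with (i). If it means ``countably infinite'', as its proof suggests, one also needs (ii). In that reading the presupposed condition \eqref{eq:qc} cannot be dropped, by Proposition~\ref{pro:example}.
\end{remark}

Besides Proposition~\ref{pro:profile}, the proof uses one lemma. Put $\varepsilon:=\frac12(1-\mu/\mu_0)\in(0,\frac12)$.

\begin{lemma}\label{lem:positive}
If \eqref{eq:qc} holds, then $G_t-\psi*G_t\ge\varepsilon G_t$ on $\R$ for all sufficiently large $t$.
\end{lemma}

\begin{proof}
By \eqref{eq:gauss} and \eqref{eq:psi}, $\psi*G_t=c_1G_{t+\sigma_1^2}-c_2G_{t+\sigma_2^2}$. Therefore, for $s\in\R$,
\[
D_t(s):=\frac{(G_t-\psi*G_t)(ts)}{G_t(ts)}=1-A_1e^{B_1s^2}+A_2e^{B_2s^2},
\]
where, as $t\to+\infty$,
\[
A_j=\frac{c_j}{\sqrt{1+\sigma_j^2/t}}\longrightarrow c_j>0,
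\qquad
B_j=\frac{\sigma_j^2}{2(1+\sigma_j^2/t)}\longrightarrow\frac{\sigma_j^2}2.
\]
Both $A_2/A_1$ and $B_2-B_1$ have positive limits. Hence there is $S>0$, independent of $t$, such that $D_t(s)\ge1$ for $|s|\ge S$ and all large $t$. On $[-S,S]$, the functions $D_t$ converge uniformly to
\[
D(s)=1-\mu\alpha F\Big(\frac{s^2}2-2\pi^2\lambda^2\Big),
\qquad F(w):=e^{\sigma_1^2w}-\kappa e^{\sigma_2^2w}.
\]
For $w\le0$, $F(w)$ is a value of $\widehat\omega$, so $F(w)\le\|\omega\|_1$. For $w\ge0$, condition \eqref{eq:qc} gives $F'(w)\le0$, so the same bound holds. Thus $D\ge2\varepsilon$, and $D_t\ge\varepsilon$ on $\R$ for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{pro:profile} gives \eqref{eq:grid} and (i), with $\cX_1=\cZ_u\cap(0,+\infty)$.

Assume \eqref{eq:qc}, and suppose that $u\ge0$ or $u\le0$ on some half-line $[R,+\infty)$. Increasing $R$, we may assume that $R>\theta_L$ and $u(R)\ne0$. Then $|u|\ge\gamma$ on $[R,R+\delta]$ for some $\gamma,\delta>0$. Fix $t$ as in Lemma~\ref{lem:positive}, and set
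\[
k:=G_t-\psi*G_t\ge\varepsilon G_t,\qquad T(x):=\int_x^\infty k>0.
\]
Convolving \eqref{eq:u} with $G_t$ gives $k*u=G_t*h$. We evaluate this identity at $x+R$ and split the integrals at $R$. On $[R,+\infty)$ the function $u$ has one sign and $h$ vanishes, so for every $x\in\R$,
\begin{align*}
\gamma\,\big(T(x-\delta)-T(x)\big)
&\le\Big|\int_R^\infty k(x+R-y)\,u(y)\,dy\Big|\\
&=\Big|\int_{-\infty}^R\big[G_t(x+R-y)\,h(y)-k(x+R-y)\,u(y)\big]\,dy\Big|\\
&\le\big(\varepsilon^{-1}+\|u\|_\infty\big)\,T(x).
\end{align*}
Hence $T(x-\delta)\le M\,T(x)$, with $M>1$ independent of $x$. On the other hand, $k\le G_t+c_2G_{t+\sigma_2^2}$. Iterating the first inequality and applying \eqref{eq:gauss} to the second, we obtain
\[
M^{-n}\,T(0)\le T(n\delta)\le(1+c_2)\exp\Big(-\frac{n^2\delta^2}{2(t+\sigma_2^2)}\Big),\qquad n=1,2,\dots
\]
This is impossible for large $n$. So $u$ takes both signs on every half-line $[R,+\infty)$. Being continuous on $(\theta_L,+\infty)$, it has arbitrarily large zeros, which proves (ii).
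\end{proof}

We recover the conclusion that \cite{TPC1,TPC3} draw about the experiment.

\begin{corollary}
Under \eqref{eq:omega} and \eqref{eq:mu}, there is no half-plane $\{x_1>R\}$ on which the sign of $a_L$ depends on $x_1$ alone. In this sense the linear model does not produce the vertical stripes reported by Billock and Tsou.
\end{corollary}

\begin{proof}
Choose $x_1>R$ with $u(x_1)\ne0$. Then $a_L(x_1,0)=u(x_1)$ and $a_L(x_1,1/(2\lambda))=-u(x_1)$ have opposite signs.
\end{proof}

\section{Concluding remarks and discussion}\label{s:discussion}

The proof uses only the contraction principle, the isolation of the zeros of an analytic function, and the facts \eqref{eq:gauss}. No parameter is normalized, and the ratio $\sigma_1^2/\sigma_2^2$ may be irrational. Condition \eqref{eq:qc} serves only to show that the characteristic function $D(s)=1-\int\psi(y)e^{sy}dy$ is positive on the real axis. The analysis of \eqref{eq:u} is unchanged when $\lambda=0$. Under \eqref{eq:mu} and \eqref{eq:qc}, it therefore also gives infinitely many sign changes for the step response that models the MacKay effect in \cite{TPC1,TPC2}.

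For the parameters at which it has been carried out, the residue method yields information that goes beyond Theorem~\ref{thm:main}, namely a decay rate and the asymptotic position of the zeros; see \cite[Proposition~3]{TPC1} for $\lambda=0$. Our argument does not locate the zeros. Nor does it address the separate results of \cite{TPC3} on odd nonlinearities and on the numerical scheme.

\appendix

\section{A complementary result}\label{s:appendix}

It is noted in \cite[Remark~4]{TPC1} that a purely excitatory Gaussian kernel creates no illusory contours. The same can happen when inhibition is present but too weak for \eqref{eq:qc} to hold.

\begin{proposition}\label{pro:example}
Let $\sigma_2^2=2\sigma_1^2$, $\kappa=1/8$ and $\mu\alpha=1/2$. Then $\sigma_1\sqrt\kappa<\sigma_2$ and $\mu<\mu_0$, but $\cX_1$ is empty for all $\lambda$ and $\theta_L$.
\end{proposition}

\begin{proof}
The first inequality is clear, and $\mu\alpha\|\omega\|_1\le\frac12(1+\frac18)<1$. Let $\Gamma$ be the operator of convolution with the positive function $g=\frac14e^{-2\pi^2\lambda^2\sigma_1^2}G_{\sigma_1^2}$. Its norm on bounded functions is at most $1/4$. By \eqref{eq:psi}, $\psi=2g-g*g$, so \eqref{eq:u} reads $(\mathrm{Id}-\Gamma)^2u=h$. It follows that
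\[
u=\sum_{n\ge0}(n+1)\Gamma^nh\ge2\,g*h>0\qquad\text{on }\R.\qedhere
\]
\end{proof}

\end{document}
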